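# Confidence Intervals for the Calibration Error after Temperature Scaling, without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the $\ell_2$ Expected Calibration Error (ECE) rely on regularity of the calibration curve. For a fixed classifier, this assumption can be neither checked nor dropped. We show that temperature scaling changes the problem. Suppose the temperature is fitted by maximum likelihood on $N$ observations, and the top-1 ECE is evaluated on $n$ further observations. For at least four classes, a regular logit density, and *no assumption on the labels*, the optimal length of an honest interval for the squared ECE is of order
$$n^{-1/2}+\min\{1,(N/n^4)^{1/6}\}.$$
Thus root-$n$ inference is possible if and only if $N=O(n)$. No noise is added to the model: the sampling error of the fitted temperature supplies the smoothing. For three classes, the rate holds up to logarithms. For two classes, and for top-1-to-$k$ calibration with $k\ge2$, no honest interval shrinks.

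## 1 Introduction

Probabilistic classifiers inform decisions in medicine and other high-stakes areas, where a reported confidence is useful only if it can be taken at face value. Let $W$ be a model's confidence in its top class, and let $U$ be the indicator that this class is correct, minus $W$. The model is *calibrated* if $\mathbb E[U\mid W]=0$. The departure from calibration is measured by
$$\mathrm{ECE}^2=\mathbb E\big[\mathbb E[U\mid W]^2\big].$$

Sun, Chaudhari, Barnett and Dobriban [1] construct a confidence interval for this quantity and for its top-1-to-$k$ extension. For $k=1$, their guarantee requires the curve $w\mapsto\mathbb E[U\mid W=w]$ to be Hölder continuous with exponent above $1/4$. For a fixed model some such assumption is needed, because a curve that oscillates rapidly enough is indistinguishable from zero [2, 3, 4].

The models being evaluated are often not fixed, however. Those in Table 1 of [1] include networks recalibrated by temperature scaling [5], which fits one scalar on a held-out calibration set. We ask how far the smoothness assumption can be relaxed for such models. Our results are as follows.

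- **The optimal length.** We determine the minimax length of an interval that is valid for every label distribution (Theorem 3.3). Smoothness can be dropped at no cost in rate exactly when the calibration set is at most of the order of the test set. Beyond that point, a larger calibration set makes the model harder to audit.

- **An explicit interval.** When $N=o(n)$, a modification of the interval of [1] is asymptotically valid, uniformly over label distributions. It keeps their first-order length and involves no unknown constants (Theorem 3.4). An analyst who holds the calibration set needs no test set (Proposition 3.5).

- **Limits.** We prove a lower bound for Lipschitz, rank-preserving recalibration families with any finite number of parameters (Theorem 3.6). Temperature scaling gives no help for $k\ge2$ or for binary classification (Proposition 3.7).

The upper bounds rest on an averaging inequality: integrated over temperatures, the bias from using $m$ bins is $O(1/m)$, whatever the labels. The lower bound hides a separate undetectable oscillation at each plausible temperature, while leaving the law of the fitted temperature almost unchanged.

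### 1.1 Related Work

**Inference under regularity.** Debiased binned estimators are developed in [6, 2, 1]. Chatterjee and Barber [7] estimate the squared ECE at the root-$n$ rate when the calibration curve has bounded variation. Ciosek et al. [8] bound the $\ell_1$ ECE under the same assumption. We assume nothing about the curve, and instead place a condition on the unlabeled predictions.

**Modifying the classifier.** The ECE becomes estimable if the predictions are discretized [6], or if independent noise is added to each prediction [8, 9, 10]. These are the closest earlier results that avoid assumptions on the labels, and they concern the modified classifier. To our knowledge, ours is the first such guarantee for an unmodified temperature-scaled model.

**Tools.** That typical projections are smoother than the measure being projected is a classical principle; see Peres and Schlag [11]. Our averaging lemma follows Hörmander's argument for oscillatory integrals [12]. Two resolutions are used for related functionals in [13, 14]. The lower bound combines Ingster's random signs [15] with the complex Riesz product of Salem and Zygmund [16].

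### 1.2 Notation

We write $|E|$ for Lebesgue measure, $z_\alpha$ for the upper $\alpha$ standard normal quantile, and $\varphi_v$ for the $\mathcal N(0,v)$ density. Positive constants $c,C$ may change from line to line. They never depend on the sample sizes or the label distribution. With $K$ classes, we set $\Lambda_m=1$ if $K\ge4$ and $\Lambda_m=\log^3m$ if $K=3$.

## 2 Formulation

A fixed base model outputs a vector $Z$ of $K$ positive probabilities, and $Y$ is the one-hot label. Let $r_1,\dots,r_K$ be the classes in decreasing order of $Z$. As in [1], $Z_{(1:k)}$ denotes the $k$ largest probabilities and $Y_{r_{1:k}}$ the corresponding entries of $Y$. The *label distribution* is
$$\eta(Z)=\mathbb E[Y_{r_{1:K}}\mid Z].$$
It may be any measurable map into the simplex, and may change with the sample sizes.

At inverse temperature $t>0$, the prediction is $Z(t)_j=Z_j^t/\sum_lZ_l^t$. Define
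$$W_t=Z(t)_{(1)},\qquad U_t=Y_{r_1}-W_t,\qquad F_t=\mathbb E[U_t\mid W_t],\qquad \theta_t=\mathbb EF_t^2 .$$
Thus $\theta_t$ is the squared top-1 ECE of the scaled model.

### 2.1 Motivation

The rate can be anticipated heuristically. For $K\ge3$, the level sets of $W_t$ tilt as $t$ moves. Consider an oscillation of $\eta$ at frequency $\lambda$, aligned with the level sets at one value of $t$. It averages out along the level sets at values much further than $1/\lambda$ away.

A window of width $\varepsilon$ therefore contains about $\lambda\varepsilon$ distinguishable temperatures. They share a total squared amplitude of order one, so a typical temperature receives at most about $1/(\lambda\varepsilon)$. A test set detects squared amplitudes above $\sqrt\lambda/n$. The two quantities meet at $(n^2\varepsilon)^{-1/3}$. A fitted temperature fluctuates on the scale $\varepsilon=N^{-1/2}$, which gives $(N/n^4)^{1/6}$.

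### 2.2 Honest Intervals after Temperature Scaling

Let $\hat t$ minimize the log loss of $Z(t)$ over $t>0$ on $N$ i.i.d. copies of $(Z,Y)$. The analyst observes $\hat t$ and an independent test sample of size $n$ from the same distribution.

Fix a compact interval $I\subset(0,\infty)$ of positive length. We ask for a guarantee on the observable event that the minimizer exists and lies in $I$. An interval $\mathcal C$ is *honest* if
$$\sup_\eta P(\hat t\in I,\ \theta_{\hat t}\notin\mathcal C)\le\alpha .$$
The probability is over both samples, and the target is the calibration error of the model actually fitted. The optimal length is
$$\mathcal L(n,N)=\inf_{\mathcal C\text{ honest}}\ \sup_\eta\ \mathbb E\big[|\mathcal C|\,\mathbf 1\{\hat t\in I\}\big].$$

### 2.3 Estimating the Calibration Error

Split $[1/K,1]$ into $m$ equal bins $B_i$, and split each bin into $J$ equal sub-bins $B_{ij}$, where
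$$m=\lceil\sqrt n\log n\rceil,\qquad J=\lceil (n^2N)^{1/3}/m\rceil. \tag{1}$$
Let $(W^{(a)},U^{(a)})$, $a\le n$, be the test values of $(W_t,U_t)$, and let $n_i$ be the number of test points in $B_i$. Define
$$T(t)=\frac Jn\sum_{i:\,n_i\ge2}\frac1{n_i-1}\sum_{j=1}^J\ \sum_{a\ne b:\ W^{(a)},W^{(b)}\in B_{ij}}U^{(a)}U^{(b)}. \tag{2}$$
For $J=1$ this is the estimator of [1]. The bins estimate the density of $W_t$. The sub-bins resolve the calibration curve, and most of them may be empty.

### 2.4 Confidence Interval

Let $\hat F$ be the sample mean of $U$ within each bin $B_i$, and let $\mathbb P_n$ denote the test average. The variance in [1] and its estimator are
$$\sigma_1^2(t)=\operatorname{Var}(F_t^2)+4\,\mathbb E[F_t^2(U_t-F_t)^2],$$
$$\hat\sigma_1^2(t)=\mathbb P_n\hat F^4-(\mathbb P_n\hat F^2)^2+4\,\mathbb P_n[\hat F^2(U-\hat F)^2].$$
With $\zeta=1/\log n+(N/n)^{1/6}$, set
$$\mathcal C_n=T(\hat t)\pm z_{\alpha/2}\sqrt{\big(\hat\sigma_1^2(\hat t)+\sqrt\zeta\big)/n}. \tag{3}$$
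The term $\sqrt\zeta$ protects coverage for nearly calibrated models.

## 3 Theoretical Analysis

### 3.1 Optimal Length

Our only distributional condition does not involve the labels.

**Condition 3.1 (Regular logits).** The vector $L=(\log(Z_j/Z_K))_{j<K}$ has a positive, continuously differentiable density $\pi$ on $\mathbb R^{K-1}$. For some $A<\infty$,
$$\|\nabla\log\pi(v)\|\le A(1+\|v\|)\ \text{ for all }v,\qquad \mathbb E\exp(\|L\|^2/A)\le A.$$

Every finite mixture of nondegenerate Gaussians satisfies this condition. For a partition of $[1/K,1]$ into any number $m$ of equal bins, let $F_t^{(m)}$ be the conditional mean of $U_t$ given the bin of $W_t$. The binning bias is
$$b_m(t)=\theta_t-\mathbb E\big[(F_t^{(m)})^2\big]=\mathbb E\big[(F_t-F_t^{(m)})^2\big].$$
At any single $t$, its worst-case value does not tend to zero. It cannot be large at many temperatures at once, however.

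**Theorem 3.2 (Averaging over temperatures).** Under Condition 3.1, for $K\ge3$, every $m\ge3$ and every label distribution,
$$\int_Ib_m(t)\,dt\le C\Lambda_m/m,$$
where $C$ depends only on $(K,A,I)$.

For $K\ge4$, this is the bias bound that Hölder exponent $1/2$ would give. It leads to our main result.

**Theorem 3.3 (Optimal length).** Assume Condition 3.1, $K\ge3$ and $0<\alpha<1/4$. Let
$$\rho_{n,N}=n^{-1/2}+\min\{1,(N/n^4)^{1/6}\}.$$
There is $n_0$ such that, for all $n,N\ge n_0$,
$$c\,\rho_{n,N}\le\mathcal L(n,N)\le C\Lambda_n\,\rho_{n,N}.$$
The upper bound is attained by an interval centered at $T(\hat t)$ that uses the law of $Z$ only through $A$. The lower bound holds for each fixed law of $Z$, even if it is known; $c$ and $n_0$ may depend on that law.

For $K\ge4$, honest intervals can therefore have root-$n$ length if and only if $N=O(n)$. They can shrink if and only if $N=o(n^4)$.

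**Theorem 3.4 (Asymptotically valid inference).** Assume Condition 3.1 and $K\ge4$. If $N\to\infty$ and $N/n\to0$, then
$$\limsup\ \sup_\eta P(\hat t\in I,\ \theta_{\hat t}\notin\mathcal C_n)\le\alpha.$$
If also $P(\hat t\in I,\ \sigma_1(\hat t)\ge s)\to1$ for some $s>0$, then the coverage tends to $1-\alpha$, and $\sqrt n\,|\mathcal C_n|=2z_{\alpha/2}\sigma_1(\hat t)+o_P(1)$.

The lower bound in Theorem 3.3 concerns an auditor who does not see the calibration set. Its owner can reuse it.

**Proposition 3.5 (No test set).** Assume Condition 3.1 and $K\ge3$. Fit $\hat t$ on all $N$ observations, and compute (2) on the first $n=\lfloor N/2\rfloor$ of them. For a suitable $C$ and all large $N$, the interval $T(\hat t)\pm C\Lambda_N/\sqrt N$ is honest.

### 3.2 Other Recalibration Maps and Top-1-to-$k$ Calibration

Now let $Z(t)$ be any family of recalibration maps that preserves the ranking of the classes, with $t$ in a neighborhood of $t_0\in\mathbb R^d$. Write
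$$W_t=Z(t)_{(1:k)},\qquad\theta_t=\mathbb E\big\|\mathbb E[Y_{r_{1:k}}-W_t\mid W_t]\big\|^2 .$$

**Theorem 3.6 (Lower bound for parametric recalibration).** Let $k<K$ and $\alpha<1/4$. Suppose each $W_t$ has a density bounded by $V$, and $\|W_t-W_{t'}\|\le V\|t-t'\|_\infty$.

Let $t$ be observed, independent of the test sample, and drawn from a law $\nu$ that does not depend on $\eta$. Suppose $\nu$ is supported on a cube with center $t_0$ and sufficiently small side $\varepsilon$. Then every interval that covers $\theta_t$ with probability at least $1-\alpha$ for all $\eta$ satisfies
$$\sup_\eta\mathbb E|\mathcal C|\ge c\Big(n^{-1/2}+\min\big\{1,(n^2\varepsilon^k)^{-d/(2d+k)}\big\}\Big),$$
where $c$ does not depend on $n$, $\varepsilon$ or $\nu$.

At the scale $\varepsilon=n^{-1/2}$, no fixed number of parameters allows root-$n$ length for $k\ge2$, or vanishing length for $k\ge4$. For temperature scaling the obstruction is stronger.

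**Proposition 3.7.** Assume Condition 3.1 and $\alpha<1/2$, and let $k\ge2$ or $K=2$. For all large $N$ and every $n$, an honest interval for the squared top-1-to-$k$ ECE of the temperature-scaled model $Z(\hat t)$ has worst-case expected length at least $c$. This holds even if it uses both samples.

The proofs are in Appendix A.

## 4 Discussion

For a temperature-scaled model with regular logits and at least four classes, the smoothness assumption of [1] can be removed without loss of rate precisely when $k=1$ and $N=O(n)$. The guarantee averages over the calibration sample. Uniform coverage conditional on the value of $\hat t$ would return us to the fixed-model problem.

We have not closed the logarithmic gap for $K=3$, or proved upper bounds matching Theorem 3.6 for other families. Our constants are not optimized, and the finite-sample performance of (3) remains to be studied.

## A Proofs

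Sections A.1–A.3 analyze the bias and the estimator at nonrandom temperatures. Section A.4 studies the law of $\hat t$. Sections A.5 and A.6 prove the upper and lower bounds. Throughout Sections A.1–A.5, Condition 3.1 holds and $K\ge3$.

### A.1 Preliminary Calculations

Let $D=K-1$. Let $X\in(0,\infty)^D$ list the gaps $\log(Z_{r_1}/Z_j)$, $j\ne r_1$, in order of class index. Then
$$W_t=\frac1{1+S_t(X)},\qquad S_t(x)=\sum_{j=1}^De^{-tx_j}.$$
On each event $\{r_1=j\}$, $X$ is an invertible linear function of $L$. Its density $p$ therefore satisfies Condition 3.1 on the orthant, with another constant. In particular, $|\log p(x)|\le C(1+\|x\|)^2$.

Tile the orthant by unit cubes $Q$. Put $P(Q)=P(X\in Q)$ and $R_Q=\max_{x\in Q}\|x\|_\infty$. Let $C_Q$ denote any quantity of the form $e^{CR_Q}$. Then
$$P(Q)/C_Q\le p\le C_QP(Q)\ \text{ and }\ \|\nabla p\|\le C_QP(Q)\ \text{ on }Q,\qquad \sum_QC_QP(Q)\le C. \tag{4}$$

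**Lemma A.1.** Uniformly in $t\in I$:

(i) The density $p_t$ of $W_t$, extended by zero, has total variation at most $C$. In particular it is bounded.

(ii) For $m$ in (1), the expected number of bins with $n_i=1$ is at most $C\sqrt n/\log n$.

*Proof.* (i) Fix $Q$ and $x_2,\dots,x_D$. The map $x_1\mapsto W_t$ has derivative in $[1/C_Q,C]$ and bounded second derivative. The image of $p\,dx_1$ has density $p/\partial_1W_t$ on an interval. By (4), its supremum and variation are at most $C_QP(Q)$. Integrate over $x_2,\dots,x_D$ and sum over $Q$.

(ii) We may take $n$ large. Put $\gamma=\log^{-2}n$. On $[\gamma/(2D),1]^D$, the vector $(e^{-tX_j})_j$ has density at least $e^{-C\log^2(1/\gamma)}$. For $s\in[\gamma,D-\gamma]$, this cube contains the ball of radius $\gamma/(2D)$ around $(s/D,\dots,s/D)$. Hence $S_t$ has density at least $cn^{-1/4}$ on $[\gamma,D-\gamma]$.

Bins lying in this range have expected counts at least $cn^{1/4}/\log n$, so together they contribute $O(1)$. There are at most $Cm\gamma+2$ other bins. ∎

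### A.2 Proof of Theorem 3.2

**Lemma A.2 (Averaging in the plane).** Let $f$ be a bounded real function supported in $[0,R]^2$, with $R\ge1$. Put
$$\hat f_t(\xi)=\int f(x)\exp\{-\mathrm i\xi(e^{-tx_1}+e^{-tx_2})\}\,dx.$$
For every $\delta>0$,
$$\int_I\int_{\mathbb R}\min(1,\delta^2\xi^2)\,|\hat f_t(\xi)|^2\,d\xi\,dt\le e^{CR}\,\delta\int\frac{f(x)^2}{|x_1-x_2|}\,dx .$$

*Proof.* By splitting $f$, assume it is supported in $\{x_1>x_2\}$. Use the coordinates $v=(u,y)$, where $u=(x_1+x_2)/2$ and $y=(x_1-x_2)^2/4$. Then $f\,dx=\tilde f\,dv$, with
$$\|\tilde f\|_2^2=2\int f^2/|x_1-x_2|.$$
The phase becomes $s_t(v)=2e^{-tu}\cosh(t\sqrt y)$, an entire function of $(t,u,y)$.

Let $I'\subset(0,\infty)$ be a compact interval containing $I$ in its interior. On $I'\times[0,R]\times[0,R^2]$ we have $s_t\ge e^{-CR}$, and all derivatives of order at most five are bounded by $e^{CR}$. Moreover,
$$t\,\frac{\partial_ts_t}{s_t}-\log\frac{s_t}2=t\sqrt y\tanh(t\sqrt y)-\log\cosh(t\sqrt y).$$
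The right side has $y$-derivative $\tfrac12t^2\operatorname{sech}^2(t\sqrt y)\ge e^{-CR}$. Thus $y$, and then $u$, is an $e^{CR}$-Lipschitz function of $(s_t,\partial_ts_t)$. For $\phi(t)=s_t(v)-s_t(v')$, we obtain on $I'$
$$|\phi|+|\phi'|\ge e^{-CR}\|v-v'\|,\qquad\max_{j\le4}|\phi^{(j)}|\le e^{CR}\|v-v'\|. \tag{5}$$

Take a smooth $\chi\ge0$ that equals one on $[1,2]\times I$ and is supported in $[1/2,3]\times I'$. The function $(r,t)\mapsto r\phi(t)$ has gradient $(\phi,r\phi')$. By (5), three integrations by parts along this gradient give, for all $\lambda>0$,
$$\Big|\iint\chi(r,t)e^{-\mathrm i\lambda r\phi(t)}\,dr\,dt\Big|\le e^{CR}(1+\lambda\|v-v'\|)^{-3}.$$
Expanding the square and applying Young's inequality,
$$\int_I\int_{\lambda\le|\xi|\le2\lambda}|\hat f_t|^2\le2\lambda\iint\chi(r,t)\,|\hat f_t(\lambda r)|^2\,dr\,dt\le e^{CR}\lambda^{-1}\|\tilde f\|_2^2 .$$
Multiply by $\min(1,4\delta^2\lambda^2)$ and sum over $\lambda\in2^{\mathbb Z}$. ∎

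The bias is an $L^2$ error divided by a density that vanishes at the ends of its range. The rest of the proof handles this division.

**Step 1: Reduction to densities.** In the variable $S_t\in[0,D]$, the bins are intervals of length at most $\delta=K^2/m$. We may assume $\delta\le1/2$.

Let $g=\mathbb E[Y_{r_1}\mid S_t]$, and let $\bar g$ be its conditional mean given the bin. Put $\beta(t)=\mathbb E(g-\bar g)^2$. Then $b_m\le2\beta+2/m^2$.

Write $\mathcal R_tf$ for the density of the image of $f\,dx$ under $S_t$. Let $\mathcal H$ subtract from a function its Lebesgue average on each bin. Splitting the frequencies at $1/\delta$, and applying Poincaré's inequality on each bin to the low frequencies, gives
$$\|\mathcal Hq\|_2^2\le C\int\min(1,\delta^2\xi^2)\,|\hat q(\xi)|^2\,d\xi. \tag{6}$$

For $y\in\{0,1\}$, let $f^y\le p$ be the sub-density of $X$ on $\{Y_{r_1}=y\}$. Put $q^y=\mathcal R_tf^y$ and $q=q^0+q^1$. Then
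$$(g-\bar g)q=(1-\bar g)\mathcal Hq^1-\bar g\,\mathcal Hq^0,$$
and hence
$$\beta\le\sum_y\int|g-\bar g|\,|\mathcal Hq^y|. \tag{7}$$

**Step 2: Localization.** Fix $Q$ and put $q_Q=\mathcal R_t(p\mathbf 1_Q)$. Let $\operatorname{dist}(s)$ be the distance from $s$ to the complement of the interval $S_t(Q)$.

Under $x_j\mapsto e^{-tx_j}$, the cube $Q$ becomes a box with sides in $[1/C_Q,1]$. The convolution of the indicators of these sides is symmetric and unimodal. It equals $\operatorname{dist}(s)^{D-1}/(D-1)!$ whenever $\operatorname{dist}(s)$ is at most the shortest side. With (4), this gives
$$q_Q(s)\ge P(Q)\operatorname{dist}(s)^{D-1}/C_Q.$$

Let $\operatorname{cor}(x)$ be the $\ell_\infty$ distance from $x$ to the nearer of the coordinatewise smallest and largest corners of $Q$. There is $L_Q=e^{CR_Q}$ such that $\operatorname{dist}(S_t(x))\ge\operatorname{cor}(x)/L_Q$ for all $x\in Q$ and $t\in I$.

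Put $\operatorname{sp}(x)=\max_{i,j}|x_i-x_j|$. For each integer $l\ge0$ with $2^{-l}\ge4L_Q\delta$, define
$$E_{Q,l}=\{x\in Q:\ 2^{-l-1}<\operatorname{cor}(x)\le2^{-l},\ \operatorname{sp}(x)>\delta\},\qquad \Delta^y_{Q,l}=\mathcal H\mathcal R_t(f^y\mathbf 1_{E_{Q,l}}).$$
The rest of $Q$ has volume at most $C_Q\delta$. By (4), the union of these leftover sets has probability at most $C\delta$.

The function $\Delta^y_{Q,l}$ is supported on the bins that meet $S_t(E_{Q,l})$. On these bins $\operatorname{dist}\ge2^{-l-2}/L_Q$, so
$$q_Q\ge P(Q)\,2^{-l(D-1)}/C_Q. \tag{8}$$

Choose weights $w_l>0$ whose sum over the admissible $l$ is at most one. Then $\sum_{Q,l}w_lq_Q\le q$. In (7), bound each piece by
$$|g-\bar g|\,|\Delta|\le\tfrac14(g-\bar g)^2w_lq_Q+\Delta^2/(w_lq_Q).$$
For the leftover sets, use that $\mathcal H$ has norm at most two on $L^1$. This yields
$$\beta\le\frac\beta2+C\delta+\sum_{y,Q,l}\int\frac{(\Delta^y_{Q,l})^2}{w_lq_Q}. \tag{9}$$

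**Step 3: Integration over $t$.** Split $E_{Q,l}$ according to the pair of coordinates attaining $\operatorname{sp}(x)$. The other $D-2$ coordinates range over a set of measure at most $2\cdot2^{-l(D-2)}$. Fixing them only multiplies the Fourier transform by a factor of modulus one. Hence (6), Cauchy–Schwarz in those coordinates, Lemma A.2 and (4) give
$$\int_I\|\Delta^y_{Q,l}\|_2^2\,dt\le C_Q\,\delta\,2^{-l(D-2)}P(Q)^2\int_{E_{Q,l}}\frac{dx}{\operatorname{sp}(x)} .$$

Suppose $D\ge3$. Then $\operatorname{sp}(x)\ge\max(|x_1-x_3|,|x_2-x_3|)$, and $E_{Q,l}$ lies in two cubes of side $2^{-l}$. Integrating first over $(x_1,x_2)$ bounds the last integral by $C2^{-l(D-1)}$. By (8), the $(y,Q,l)$ term of (9) has $t$-integral at most
$$C_QP(Q)\,\delta\,2^{-l(D-2)}/w_l.$$
Taking $w_l=c2^{-l/2}$ and using (4) gives $\int_I\beta\le C\delta$.

If $D=2$, the integral of $1/\operatorname{sp}$ is at most $C2^{-l}\log(1/\delta)$. There are at most $C\log(1/\delta)$ admissible $l$, and equal weights give $\int_I\beta\le C\delta\log^3(1/\delta)$. ∎

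### A.3 Expansion of the Estimator

Let $\psi_t=2F_tU_t-F_t^2-\theta_t$. It has mean zero and variance $\sigma_1^2(t)$, and $|\psi_t|\le4$.

**Lemma A.3.** For $t\in I$, $m$ as in (1) and any $J\ge1$,
$$\mathbb E|T(t)-\theta_t-\mathbb P_n\psi_t|\le C\Big(\frac1{\sqrt n\log n}+\frac{\sqrt{Jm}}n+\sqrt{\frac{b_m(t)}n}\Big)+b_{Jm}(t),$$
$$\mathbb E|\hat\sigma_1^2(t)-\sigma_1^2(t)|\le C\big(\sqrt{m/n}+\sqrt{b_m(t)}\big).$$

*Proof.* We omit $t$. Let $\mu_i$ and $\mu_{ij}$ be the probabilities of $B_i$ and $B_{ij}$. Let $o_i$ be $|B_i|$ times the oscillation of $p_t$ on $B_i$. Then $|J\mu_{ij}-\mu_i|\le o_i$, and $\sum_io_i\le C/m$ by Lemma A.1.

Condition on the bin of every test point. The $i$th term of (2) is $n_i/n$ times a U-statistic with kernel $JUU'\mathbf 1\{\text{same sub-bin}\}$. This kernel has second moment at most $J(1+o_i/\mu_i)$. Its conditional mean given one argument in $B_{ij}$ is
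$$h=(J\mu_{ij}/\mu_i)\,F^{(Jm)}U.$$
Hoeffding's decomposition gives
$$T=\frac1n\sum_{i:\,n_i\ge2}\Big\{\sum_{a:\,W^{(a)}\in B_i}\big(2h^{(a)}-\mathbb E[h\mid B_i]\big)+\Gamma_i\Big\}.$$
The $\Gamma_i$ are conditionally independent and centered, with variances at most $4J(1+o_i/\mu_i)$. Since $P(n_i\ge2)\le\min(1,n\mu_i)$, their sum has second moment at most
$$4J\Big(m+n\sum_io_i\Big)\le CJm.$$

Replacing $h$ by $F^{(Jm)}U$ costs at most $3\sum_io_i$ in $L^1$. Then including the bins with $n_i=1$ costs at most $C/(\sqrt n\log n)$, by Lemma A.1. What remains is $\mathbb P_n\tilde\psi$, where
$$\tilde\psi=2F^{(Jm)}U-\mathbb E[(F^{(Jm)})^2\mid\text{bin}].$$
Its mean is $\theta-b_{Jm}$. Since $b_{Jm}\le b_m$, and conditional expectation is the best approximation by functions constant on bins,
$$\big\|\mathbb E[(F^{(Jm)})^2\mid\text{bin}]-F^2\big\|_2\le\|(F^{(Jm)})^2-F^2\|_2+\|(F^{(m)})^2-F^2\|_2\le4\sqrt{b_m}.$$
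Thus $\operatorname{Var}(\tilde\psi-\psi)\le36b_m$, which proves the first bound.

For the second bound, replacing $\hat F$ by $F$ changes $\hat\sigma_1^2$ by at most $C\,\mathbb P_n|\hat F-F|$. This has mean at most $C(\sqrt{m/n}+\sqrt{b_m})$. The remaining averages of bounded i.i.d. variables have $L^1$ error $O(n^{-1/2})$. ∎

### A.4 The Law of the Fitted Temperature

We use two facts about independent variables $\xi_1,\dots,\xi_j$ whose densities are bounded by $B$.

- **(F1)** Their sum has density at most $B\sqrt{e/j}$. This is due to Bobkov and Chistyakov; see [17, Proposition 5.2].
- **(F2)** If they are i.i.d. with mean zero and variance one, the density of $j^{-1/2}\sum_i\xi_i$ is uniformly within $CB^2\mathbb E|\xi_1|^3/\sqrt j$ of $\varphi_1$ [17, Theorem 1.1].

Put $X_0=0$, and let $X_\iota$, $\iota\in\{0,\dots,D\}$, be the gap of the true class. The loss of one observation is $\ell(t)=tX_\iota+\log(1+S_t(X))$. Thus
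$$\ell'(t)=X_\iota-\bar x_t(X),\qquad\bar x_t(x)=\frac{\sum_jx_je^{-tx_j}}{1+S_t(x)}.$$
The derivative $\ell''(t)$ is the variance of the gap under $Z(t)$. It does not depend on the label, and it lies in $(0,C]$ for $t\in I$. The fitted $\hat t$ is the zero of the increasing function $\Sigma=\sum_{a\le N}\ell_a'$.

At $x=0$ we have $\partial_1\bar x_t=1/K$. Hence, for any sufficiently small $\tau>0$, we have $\partial_1\bar x_t\in[1/(2K),1/2]$ on $G=[\tau,2\tau]^D$, for all $t\in I$. For each value of $\iota$, $\ell'(t)$ is then monotone in $x_1$ on $G$, with slope at least $1/(2K)$ in absolute value.

The sub-density of $X$ for each value of $\iota$ is at most $p$. So, conditionally on $X\in G$, the variable $\ell'(t)$ is bounded and has a bounded density, uniformly in $\eta$ and $t\in I$. Also $\ell''\ge c$ on $G$.

**Lemma A.4 (Upper bound).** Let $\mathcal G$ be the event that at least $NP(G)/4$ of the last $\lceil N/2\rceil$ observations have $X\in G$. Then $P(\mathcal G^c)\le e^{-cN}$. For every Borel $E\subset I$,
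$$P(\hat t\in E,\ \mathcal G\mid\text{the first }\lfloor N/2\rfloor\text{ observations})\le C\sqrt N\,|E|.$$

*Proof.* The first claim is a binomial tail bound. For the second, condition further on which of the last observations lie in $G$, and on the values of those that do not. On $\mathcal G$, (F1) bounds the conditional density of $\Sigma(t)$ by $C/\sqrt N$.

If $\hat t\in[t,t+h]\subset I$, then $-CNh\le\Sigma(t)\le0$. This proves the claim for intervals, and hence for Borel sets. ∎

For the lower bound, fix $t_0$ in the interior of $I$. Let $\eta_*=Z(t_0)_{(1:K)}$, so that the model is calibrated at $t_0$. Call a function $\mathbf e(Z)\in\mathbb R^K$ a *direction* if
$$\textstyle\sum_j\mathbf e_j=0,\qquad|\mathbf e_j|\le\eta_{*,j}/4,\qquad\mathbf e_1\ge0,\qquad e_*:=\mathbb E\,\mathbf e_1>0.$$
Each direction defines a family of label distributions
$$\mathcal E=\{\eta_*+u\mathbf e:\ u=u(Z)\text{ measurable},\ |u|\le2\}.$$

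**Lemma A.5 (Lower bound).** For every $\gamma\in(0,1)$, there are a direction, a constant $M$, and probability laws $\nu_N$ on $I_N=[t_0-M/\sqrt N,\ t_0+M/\sqrt N]$ with the following property. For all large $N$ and all $\eta\in\mathcal E$, the law of $\hat t$ is at least $(1-\gamma)^3\nu_N$.

*Proof.* Let $X'<X''$ be the gaps of the second- and third-ranked classes. For small $\gamma_0>0$, the function
$$\mathbf e=\gamma_0\,\mathbf 1\{\|X\|_\infty\le1\}\,(X''-X',\,-X'',\,X',\,0,\dots,0)$$
is a direction. It leaves $\mathbb E[X_\iota\mid Z]$ unchanged. So $\mathbb E\ell'(t)$ is the same for all $\eta\in\mathcal E$. It vanishes at $t_0$, where its derivative is $v_*=\mathbb E\ell''(t_0)>0$. Moreover, $|\operatorname{Var}\ell'(t_0)-v_*|\le C\gamma_0$.

Choose $M$ so that $\mathcal N(0,1/v_*)$ gives mass at least $1-\gamma$ to $[-M,M]$. Choose $G$ so small that $\mathbb E[\ell''(t_0)\mathbf 1\{X\notin G\}]>(1-\gamma)v_*$.

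Let $\mathcal F$ be generated by the set of indices with $X\in G$ and by all observations outside that set. Let $N'$ be the size of the set. Define $\mathcal A\in\mathcal F$ by
$$N'\ge NP(G)/2,\qquad\sum_{a:\,X^{(a)}\notin G}\ \inf_{I_N}\ell_a''\ge(1-\gamma)Nv_*.$$
Its probability does not depend on $\eta$, and tends to one. On $\mathcal A$, for $[t,t+h]\subset I_N$,
$$-(1-\gamma)Nv_*h\le\Sigma(t)\le0\quad\Longrightarrow\quad\hat t\in[t,t+h]. \tag{10}$$

Put $v_G=\operatorname{Var}(\ell'(t)\mid X\in G)$. It is bounded above, and the density bound keeps it away from zero. By (F2), the sub-density of $\Sigma(t)/\sqrt N$ on $\mathcal A$, at a point $y$, is
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\varphi_{v_GN'/N}(y-\tilde\Sigma)\big]+O(N^{-1/2}),\qquad\tilde\Sigma=\mathbb E[\Sigma(t)\mid\mathcal F]/\sqrt N. \tag{11}$$
Here $\sqrt N\tilde\Sigma$ is a sum of $N$ i.i.d. variables. They have mean $\mathbb E\ell'(t)$, variance $\operatorname{Var}\ell'(t)-P(G)v_G$, and uniformly bounded third absolute moments.

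Write $t=t_0+s/\sqrt N$. Consider any sequence of $(\eta,s,y)$, with $N\to\infty$, along which $y\to0$, $s\to s_0$, $\operatorname{Var}\ell'(t)\to v$, and $v_G$ converges. By the central limit theorem, (11) tends to $\varphi_v(s_0v_*)$. Since $|v-v_*|\le C\gamma_0$, we can fix $\gamma_0$ so that this limit exceeds $(1-\gamma)\varphi_{v_*}(s_0v_*)$ for all $|s_0|\le M$.

By compactness and (10), for large $N$, all $\eta\in\mathcal E$ and all $[t,t+h]\subset I_N$ with $h\le1/N$,
$$P(\hat t\in[t,t+h])\ge(1-\gamma)^2h\sqrt N\,v_*\varphi_{v_*}(sv_*)=(1-\gamma)^2h\sqrt N\,\varphi_{1/v_*}(s).$$
Let $h\to0$, and take $\nu_N$ to be $\mathcal N(t_0,1/(Nv_*))$ conditioned on $I_N$. ∎

### A.5 Proofs of the Upper Bounds

**Upper bound in Theorem 3.3.** If $N>n^4$, any interval containing $[0,1]$ suffices. To center it at $T(\hat t)$, compute $J$ with $N$ replaced by $n^4$; then $\mathbb E|T(t)|\le C$ by Lemma A.3, so the expected length is bounded.

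Suppose $N\le n^4$. By Lemma A.4 and Theorem 3.2, for every $m'\ge3$,
$$\mathbb E\big[b_{m'}(\hat t)\,\mathbf 1\{\hat t\in I,\mathcal G\}\big]\le C\Lambda_{m'}\sqrt N/m'. \tag{12}$$
Since $Jm\asymp(n^2N)^{1/3}$, Lemma A.3 gives
$$\mathbb E\big[|T(\hat t)-\theta_{\hat t}|\,\mathbf 1\{\hat t\in I,\mathcal G\}\big]\le C\Big(\frac1{\sqrt n}+\frac{\sqrt{Jm}}n+\frac{\Lambda_n\sqrt N}{Jm}\Big)\le C\Lambda_n\rho_{n,N}.$$
By Markov's inequality, $T(\hat t)\pm2C\Lambda_n\rho_{n,N}/\alpha$ is honest once $e^{-cN}\le\alpha/2$. ∎

**Proof of Theorem 3.4.** On $\{\hat t\in I\}\cap\mathcal G$, Lemma A.3 and (12) bound the expectations of both
$$\sqrt n\,|T-\theta_{\hat t}-\mathbb P_n\psi_{\hat t}|\qquad\text{and}\qquad|\hat\sigma_1^2-\sigma_1^2|$$
by $C\zeta$. So on $\{\hat t\in I\}$ both are at most $\sqrt\zeta/2$, outside an event of probability $C\sqrt\zeta+e^{-cN}$. Noncoverage then requires
$$\sqrt n\,|\mathbb P_n\psi_{\hat t}|>(1-o(1))\,z_{\alpha/2}\big(\sigma_1^2+\sqrt\zeta/2\big)^{1/2}.$$

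Given $\hat t$, this has probability at most $\alpha+o(1)$, uniformly. If $\sigma_1\ge n^{-1/4}$, use the Berry–Esseen theorem and $|\psi_t|\le4$. Otherwise, use Chebyshev's inequality and $\zeta\ge1/\log n$.

When $\sigma_1\ge s$, the term $\sqrt\zeta$ is negligible. The same bounds then give the exact coverage and the stated length. ∎

**Proof of Proposition 3.5.** Let $t_1$ minimize $\mathbb E\ell$ over $I$. On $\mathcal G$ we have $\Sigma'\ge cN$ on $I$. If $\hat t\in I$ exceeds $t_1+M/\sqrt N$, then $\mathbb E\Sigma(t_1)\ge0$ while $\Sigma(t_1)\le-cM\sqrt N$. Since $\operatorname{Var}\Sigma(t_1)\le CN$, this has probability at most $C/M^2$. The other side is symmetric.

Here $Jm\asymp N$, so Lemma A.3 gives $\mathbb E|T(t)-\theta_t|\le C/\sqrt N+b_{Jm}(t)$ for each fixed $t$. The function $T(\cdot)$ depends only on the first half of the sample. Lemma A.4 and Theorem 3.2 therefore give
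$$\begin{aligned}P(\hat t\in I,\ |T(\hat t)-\theta_{\hat t}|>x)&\le e^{-cN}+\frac C{M^2}+\frac{C\sqrt N}x\int_{t\in I:\,|t-t_1|\le M/\sqrt N}\mathbb E|T(t)-\theta_t|\,dt\\&\le e^{-cN}+\frac C{M^2}+\frac{C(M+\Lambda_N)}{x\sqrt N}.\end{aligned}$$
Choose $M$ large, and then let $x$ be a large multiple of $\Lambda_N/\sqrt N$. ∎

### A.6 Proofs of the Lower Bounds

**Proof of Theorem 3.6.** Define $\eta_*$, directions and $\mathcal E$ as in Section A.4. One direction is $\mathbf e=\tfrac14\eta_{*,2}(1,-1,0,\dots,0)$. We prove a stronger statement: for any direction and $\varepsilon\le e_*/(2V)$, the theorem holds with $\eta$ restricted to $\mathcal E$. Note that $V\ge1$, so $\varepsilon\le1$.

Let $\Pi_t$ map a vector-valued function of $Z$ to the conditional expectation of its first $k$ coordinates given $W_t$. Norms and inner products below are in $L^2(P_Z)$. For $\eta=\eta_*+u\mathbf e\in\mathcal E$,
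$$\theta_t=\|\Pi_t(u\mathbf e)+F_*\|^2,\qquad F_*=\Pi_t(W_{t_0}-W_t),\qquad\|F_*\|\le V\|t-t_0\|_\infty. \tag{13}$$
Also $\eta\ge\eta_*/2$, so $\sum_l\mathbf e_l^2/\eta_l\le1/8$, with $0/0=0$. Let $\kappa\in(0,1)$ be a small constant.

*Step 1: The parametric term.* We have $\|\Pi_t\mathbf e\|\ge e_*$ and $\|F_*\|\le e_*/2$. So for constant $u\in[1,2]$, the derivative of (13) in $u$ is at least $e_*^2$.

The samples under $u=1$ and $u=1+\kappa/\sqrt n$ are within total variation distance $\kappa$. Under $u=1$, the interval thus contains both targets with probability at least $1-2\alpha-\kappa$. Its expected length is therefore at least $c/\sqrt n$.

*Step 2: The prior.* Put $C_0=8kV^2/e_*$ and
$$H=\big\lceil C_0\max\{1,(n^2\varepsilon^k)^{1/(2d+k)}\}\big\rceil,\qquad\lambda=\Big\lfloor\frac H{C_0\varepsilon}\Big\rfloor,\qquad a=\kappa H^{-d/2}.$$
Split the parameter cube into $H^d$ equal subcubes with centers $t_j$. Split $[0,1]^k$ into $\lambda^k$ equal cells.

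Draw independent fair signs $\omega_{ji}$ and fair switches $\beta_j\in\{0,1\}$. Set $h_j(Z)=\omega_{ji}$ when $W_{t_j}$ lies in cell $i$. Define
$$u=\operatorname{Im}\prod_j(1+\mathrm i\,a\beta_jh_j).$$
Every subproduct has modulus at most $e^{\kappa^2/2}\le1+\kappa^2$. Hence this prior is supported on $\mathcal E$.

Now let $j$ index the subcube containing $t$. Condition on $t$ and on all signs and switches with first index other than $j$. Write the product over those other indices as $R+\mathrm iu_0$. Then
$$\eta=\eta_0+\beta_jv,\qquad\eta_0=\eta_*+u_0\mathbf e,\qquad v=a\,h_jR\,\mathbf e.$$
Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of the conditioning variables and the sample, given $\beta_j=0$ and $\beta_j=1$ respectively.

*Step 3: The switch is undetectable.* Let $\mu_i\le V\lambda^{-k}$ be the probability that $W_{t_j}$ lies in cell $i$. Put
$$c_i=a^2\,\mathbb E_Z\Big[\mathbf 1\{W_{t_j}\in\text{cell }i\}\,R^2\sum_l\mathbf e_l^2/\eta_{0,l}\Big]\le a^2\mu_i.$$
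With $\omega,\omega'$ independent sign vectors, the conditional $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbb E_{\omega,\omega'}\Big(1+\sum_i\omega_i\omega_i'c_i\Big)^n\le\prod_i\cosh(nc_i)\le\exp(n^2a^4V\lambda^{-k})\le e^{C\kappa^4}.$$
Hence the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $C\kappa^2$.

*Step 4: The switch changes the target.* Set $\tilde h=\omega_{ji}$ when $W_t$ lies in cell $i$. If $\tilde h\ne h_j$, then $W_t$ is within $V\varepsilon/H$ of one of fewer than $k\lambda$ grid hyperplanes. This has probability at most $2kV^2\lambda\varepsilon/H\le e_*/4$.

The function $\tilde h$ is $W_t$-measurable and has norm one, and $|\mathbf e_1R|\le1/2$. Therefore
$$\|\Pi_tv\|\ge\mathbb E_Z[v_1\tilde h]\ge a\big(\mathbb E_Z[\mathbf e_1R]-e_*/4\big).$$
The ratio $\mathbb E_Z[\mathbf e_1R]/e_*$ has prior mean one and is at most $1+\kappa^2$. By Markov's inequality, it is at least $1/2$ with probability at least $1-2\kappa^2$. In that case, for all signs $\omega_{j\cdot}$,
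$$\|\Pi_tv\|^2\ge\Delta:=a^2e_*^2/16.$$

Let $\theta^0$ be the target under $\eta_0$. Turning on the switch increases the target by
$$\|\Pi_tv\|^2+2\langle\Pi_tv,\ \Pi_t\eta_0-W_t\rangle.$$
The second term is odd in $\omega_{j\cdot}$, so it is nonnegative with conditional probability at least $1/2$. Given $\beta_j=1$, the target is thus at least $\theta^0+\Delta$ with probability at least $1/2-\kappa^2$.

*Step 5: Conclusion.* Let $\alpha_0$ and $\alpha_1$ be the noncoverage probabilities given the two values of the switch. Then $\alpha_0+\alpha_1\le2\alpha$, and
$$\mathbb P_0(\inf\mathcal C\le\theta^0)\ge1-\alpha_0,\qquad\mathbb P_1(\sup\mathcal C\ge\theta^0+\Delta)\ge\tfrac12-\kappa^2-\alpha_1.$$
By Step 3,
$$\mathbb P_0(|\mathcal C|\ge\Delta)\ge\tfrac12-2\alpha-C\kappa^2,$$
which is positive for small $\kappa$. The expected length under the prior is therefore at least $c\Delta$, which is of order $\min\{1,(n^2\varepsilon^k)^{-d/(2d+k)}\}$. ∎

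**Lower bound in Theorem 3.3.** Choose $\gamma$ with $\alpha'=\alpha/(1-\gamma)^3<1/4$, and take $\mathcal E$ and $\nu_N$ from Lemma A.5. An honest interval, evaluated at $t\sim\nu_N$ in place of $\hat t$, has noncoverage probability at most $\alpha'$ for every $\eta\in\mathcal E$.

The densities of $W_t$ are bounded by Lemma A.1, and $|\partial_tW_t|\le\sum_jX_je^{-tX_j}\le C$. Apply the restricted form of Theorem 3.6 with $d=k=1$ and $\varepsilon=2M/\sqrt N$. For some $\eta\in\mathcal E$, the expected length under $\nu_N$ is at least $c\rho_{n,N}$. By Lemma A.5, the expected length under the law of $\hat t$ is at least $(1-\gamma)^3$ times as large. ∎

**Proof of Proposition 3.7.** Here the fixed-model argument of [2, 4] applies at all temperatures at once. If $k\ge2$ or $K=2$, the ratio $Z_{(1)}/Z_{(2)}$ is a function of $Z(t)_{(1:k)}$ for every $t$. Split its range into $H$ intervals of equal probability, and let $u$ be an independent fair sign on each.

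Take $\mathbf e=\tfrac14\eta_{*,2}(1,-1,0,\dots,0)$. Since $u$ is $W_t$-measurable, $\|\Pi_t(u\mathbf e)\|\ge e_*$. The map $t\mapsto Z(t)$ is uniformly Lipschitz on $I$. By (13), for $t$ in a fixed neighborhood of $t_0$, the target is at least $9e_*^2/16$ under every $\eta_*+u\mathbf e$. Under $\eta_*$ it is at most $e_*^2/16$.

The pooled sample has the same law under this mixture as under $\eta_*$, unless two observations fall in the same interval. That has probability at most $(n+N)^2/H$, and we let $H\to\infty$.

Under $\eta_*$, $\hat t\to t_0$ in probability, because the score is increasing and its mean changes sign at $t_0$. Hence, under $\eta_*$, we have $\hat t\in I$ and $|\mathcal C|\ge e_*^2/2$ with probability at least $1-2\alpha-o(1)$ as $N\to\infty$, uniformly in $n$. ∎
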